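# A SHORT PROOF OF THE QUANTITATIVE EXTREMAL PRINCIPLE IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger showed that the primal and dual uniform regularity constants of a finite collection of locally closed sets in an Asplund space are equal. He obtained the same equality for lower semicontinuous functions on Asplund spaces and for multifunctions between such spaces with locally closed graph. A short proof of all three equalities is given, starting from the definition of an Asplund space. It does not invoke the fuzzy sum rule, separable reduction, or smooth renorming. The main step is to take a minimal convex function above a given obstacle and lower it at one point of differentiability.

*Mathematics Subject Classification:* 49J52, 49J53, 46B20, 58E30.

*Key words and phrases:* Extremal principle, Asplund space, Normal cone, Regularity, Slope, Variational principle.

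## 1. INTRODUCTION

The regularity of a collection of sets $\Omega_1,\dots,\Omega_n$ near a common point $\bar x$ can be measured in two ways. The primal constant $\hat\theta$ tells how far the sets can be translated without losing their intersection. The dual constant $\hat\eta$ tells how close Fréchet normals to the sets can come to cancelling. The central result of Kruger's paper [13, Theorem 4 (vi)] is that, for locally closed sets in an Asplund space,
$$\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)=\hat\eta[\Omega_1,\dots,\Omega_n](\bar x).$$
The case where one side vanishes is the *extended extremal principle*, which contains the extremal principle of [14, 16]. Parallel equalities for functions and multifunctions are Theorems 2 (ix) and 6 (vii) of [13].

The proofs in [13] combine the Ekeland variational principle [8] with Fabian's fuzzy sum rule [9]. The same two tools underlie the later generalized separation theorems [2, 4, 5, 18]. Most of the difficulty lies in the sum rule, whose validity characterizes Asplund spaces. It is proved by reducing to a separable subspace, giving that subspace a Fréchet smooth norm, and applying the Borwein–Preiss principle [1]. The treatment in [15, Chapter 2] also goes through separable reduction, and [6] gives a streamlined form of that reduction.

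The argument below avoids these three steps and the computation of subdifferentials of norms that usually follows them. Apart from elementary convex analysis, it uses only Zorn's lemma, Baire's theorem and the Ekeland principle. No result of [13] is used.

Section 2 contains the new step, Proposition 1. It yields a variational principle in which the perturbation is convex and is differentiable at the minimizer. The equality for functions follows. Section 3 treats multifunctions. Section 4 obtains the theorem on collections of sets as a special case and recovers the characterization of Asplund spaces in [13, Theorem 5]. The other comparisons of constants listed in [13] are not needed and are not revisited.

We write $B_r(x)$ for a closed ball and $B$ for the closed unit ball. Products carry the maximum norm unless another is specified. The Fréchet subdifferential $\partial f(x)$ consists of all $x^*$ with $f(x+u)\ge f(x)+\langle x^*,u\rangle-o(\|u\|)$. The Fréchet normal cone $N(x|\Omega)$ is the subdifferential of the indicator function of $\Omega$. We put $\inf\emptyset=+\infty$, and in lower limits the moving point may equal the reference point. A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set.

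The Ekeland principle is used in the following form. If $\varphi$ is lower semicontinuous and bounded below on a complete metric space, $\varphi(z_0)<\infty$ and $\lambda>0$, then there is a point $z_1$ which minimizes $\varphi+\lambda d(\cdot,z_1)$ and satisfies $\varphi(z_1)+\lambda d(z_1,z_0)\le\varphi(z_0)$.

## 2. REAL-VALUED FUNCTIONS

Throughout this section $X$ is a Banach space and $f:X\to\mathbb R\cup\{+\infty\}$.

### 2.1. Convex functions

We recall three standard facts (cf. [17]), with their reasons.

*Differentiability.* For a continuous convex function $g$ and $t>0$, put
$$\Delta_tg(x)=\sup_{u\in tB}\frac{g(x+u)+g(x-u)-2g(x)}{t}.$$
This is nondecreasing in $t$. If $x^*\in\partial g(x)$ and $0<\|u\|=t$, then $0\le g(x+u)-g(x)-\langle x^*,u\rangle\le t\,\Delta_tg(x)$. Hence
$$g\text{ is Fréchet differentiable at }x\iff\inf_{t>0}\Delta_tg(x)=0.\tag{1}$$
Since $g$ is locally Lipschitz, each set $\{x\mid\inf_t\Delta_tg(x)<c\}$ is open.

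*Products.* If $X$ and $Y$ are Asplund, so is $X\times Y$. Indeed, let $g$ be continuous and convex on $X\times Y$, and let $\Delta^X_t$, $\Delta^Y_t$ denote the above quantity in each variable separately. The sets $\{\inf_t\Delta^X_tg<1/k\}$ and $\{\inf_t\Delta^Y_tg<1/k\}$, $k\in\mathbb N$, are open and dense. By Baire's theorem their intersection is dense. At its points (1) applies, because convexity gives $\Delta_tg\le\Delta^X_{2t}g+\Delta^Y_{2t}g$.

*Perturbations.* Let $\mathcal C$ be the set of convex functions $g:X\to\mathbb R$ with
$$\|g\|_{\mathcal C}:=\sup_{u\in X}\frac{|g(u)|}{1+\|u\|}<\infty .$$
It is complete in the metric $\|g-h\|_{\mathcal C}$, and convergence in this metric implies uniform convergence on bounded sets. Every $g\in\mathcal C$ is Lipschitz with constant $\|g\|_{\mathcal C}$: let $s\to\infty$ in $g(x+u)-g(x)\le(g(x+su)-g(x))/s$.

### 2.2. A variational principle

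A small change of a convex function makes it almost differentiable wherever its sum with $f$ is almost minimal.

**Proposition 1.** *Let $X$ be Asplund, $g\in\mathcal C$, $\inf(f+g)$ be finite, and $\varepsilon>0$. Then there exist $p\in\mathcal C$ and $t\in(0,1]$ such that $g-\varepsilon\le p\le g$ and*
$$\Delta_tp(x)\le4\varepsilon\quad\text{whenever}\quad(f+p)(x)<\inf(f+p)+t.$$

*Proof.* Adding a constant to $f$, assume that $\inf(f+g)=0$. Consider the convex functions $h$ satisfying
$$g-\varepsilon\le h\le g,\qquad f+h\ge0.\tag{2}$$
They belong to $\mathcal C$, they include $g$, and the pointwise infimum of a chain of them is again one of them. By Zorn's lemma there is a minimal one, which we call $h$.

The open set $\{h>g-\varepsilon\}$ is nonempty, since it contains every point where $f+g<\varepsilon$. As $X$ is Asplund, it contains a point $z$ at which $h$ has a Fréchet derivative $z^*$. Take $r>0$ so small that $\delta:=\varepsilon r$ satisfies
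$$h(z)-\delta\ge g(z)-\varepsilon,\qquad h(z+u)\le h(z)+\langle z^*,u\rangle+\delta\quad(u\in rB).\tag{3}$$
Let $p$ be the supremum of all convex functions $q$ such that
$$q\le h,\qquad q(z)\le h(z)-\delta.\tag{4}$$
One such function is $g-\varepsilon$. Thus $p$ is convex, $g-\varepsilon\le p\le h$, and $p\ne h$. By the minimality of $h$, the function $p$ violates the last condition in (2), so
$$m:=\inf(f+p)\in[-\varepsilon,0).$$

We claim that
$$p(x)<h(x),\quad x^*\in\partial p(x)\quad\Longrightarrow\quad\|x^*-z^*\|\le2\varepsilon.\tag{5}$$
The affine function $\ell=p(x)+\langle x^*,\cdot-x\rangle$ lies below $p$, hence below $h$. If $\ell(z)<h(z)-\delta$, then $q=(1-s)\ell+sh$ satisfies (4) for small $s>0$, while $q(x)>p(x)$. This is impossible, so $\ell(z)\ge h(z)-\delta$. For $u\in rB$, (3) now gives
$$\langle x^*,u\rangle=\ell(z+u)-\ell(z)\le h(z+u)-h(z)+\delta\le\langle z^*,u\rangle+2\varepsilon r,$$
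which proves (5).

Let $L$ be a Lipschitz constant of $h-p$, and choose $t\in(0,1]$ with $(1+L)t\le-m$. If $(f+p)(x)<m+t$, then
$$h(x)-p(x)\ge-(f+p)(x)>Lt,$$
so $p<h$ on $B_t(x)$. For $u\in tB$, pick $x^*_\pm\in\partial p(x\pm u)$. By (5),
$$p(x+u)+p(x-u)-2p(x)\le\langle x_+^*-x_-^*,u\rangle\le4\varepsilon t.\qquad\blacksquare$$

The use of a minimal element is borrowed from the familiar proof of the Hahn–Banach theorem by minimal sublinear functionals. Minimal convex majorants of nonconvex functions were studied by Gorokhovik [11]. The estimate following (5) is the one in Šmulyan's differentiability test. We have not seen these ingredients combined as above.

The passage to exact differentiability follows the category scheme of Deville, Godefroy and Zizler [7]. Their Fréchet smooth principle requires a smooth bump function. None is needed here, because differentiability is asked for only at the minimizer.

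**Theorem 1.** *Let $X$ be Asplund, and let $f$ be lower semicontinuous and bounded below, with nonempty bounded domain. Then, for all $g$ in a dense subset of $\mathcal C$, the function $f+g$ attains its minimum at a point where $g$ is Fréchet differentiable.*

*Proof.* For $k\in\mathbb N$, let $U_k$ consist of those $g\in\mathcal C$ for which there exist $x\in\operatorname{dom}f$ and $t\in(0,1]$ with
$$\Delta_tg(x)<1/k,\qquad(f+g)(x)<\inf_{\|u-x\|>t/k}(f+g)(u).\tag{6}$$
The set $U_k$ is open, since (6) involves the values of $g$ on a bounded set only.

To see that it is dense, take $g\in\mathcal C$ and $0<\varepsilon<1/(6k)$, and let $p$ and $t$ be given by Proposition 1. Choose $x$ with $(f+p)(x)<\inf(f+p)+\varepsilon t/k$. Then $q=p+\varepsilon\|\cdot-x\|$ satisfies both inequalities in (6), the first because $\Delta_tq(x)\le6\varepsilon$. Moreover, $\|q-g\|_{\mathcal C}\le\varepsilon(2+\|x\|)$, and $x$ lies in the bounded set $\operatorname{dom}f$. Density follows on letting $\varepsilon\downarrow0$.

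By Baire's theorem, $\bigcap_kU_k$ is dense. Let $g$ belong to it, with $x_k,t_k$ as in (6). A minimizing sequence of $f+g$ eventually stays in each ball $B_{t_k/k}(x_k)$. It therefore converges, and its limit $x$ is a minimizer with $\|x-x_k\|\le t_k/k$. If $L$ is a Lipschitz constant of $g$, then
$$\Delta_{t_k}g(x)\le\Delta_{t_k}g(x_k)+4L/k\to0,$$
and (1) applies. ∎

**Corollary 1.1.** *Let $X$ be Asplund, $f$ be finite at $x_0$ and lower semicontinuous near it, and $g\in\mathcal C$. Suppose that $x_0$ is a local minimizer of $f+g$. Then for any $r,\varepsilon>0$ there exist $x\in B_\varepsilon(x_0)$ with $|f(x)-f(x_0)|\le\varepsilon$, and $x^*\in\partial f(x)$, such that*
$$\langle x^*,u\rangle\ge g(x_0)-g(x_0+u)-\varepsilon\qquad(u\in rB).\tag{7}$$

*Proof.* Redefine $f$ as $+\infty$ outside a small closed ball about $x_0$, so that $x_0$ becomes a global minimizer and Theorem 1 applies. Put $\sigma=\varepsilon/(2r)$ and $q=g+\sigma\|\cdot-x_0\|$. Take $g_k\to q$ in $\mathcal C$ and minimizers $x_k$ of $f+g_k$ at which $g_k$ is Fréchet differentiable. Since $g_k\to q$ uniformly on the ball,
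$$(f+g)(x_0)+\sigma\|x_k-x_0\|\le(f+q)(x_k)\le(f+g)(x_0)+o(1).$$
Hence $x_k\to x_0$ and $f(x_k)\to f(x_0)$. For large $k$, the redefinition does not affect $f$ near $x_k$, and minimality gives $x_k^*:=-g_k'(x_k)\in\partial f(x_k)$. By convexity,
$$\langle x_k^*,u\rangle\ge g_k(x_k)-g_k(x_k+u).$$
Uniformly for $u\in rB$, the right-hand side tends to $g(x_0)-g(x_0+u)-\sigma\|u\|$. As $\sigma\|u\|\le\varepsilon/2$, any sufficiently large $k$ will do. ∎

Corollary 1.1 is also a consequence of Fabian's rule [9]; what is new is its proof. Its form, a single inequality valid in many directions, is in the spirit of Clarke and Ledyaev [3].

### 2.3. Constants

Let $f$ be finite at $\bar x$. Write $x\xrightarrow{f}\bar x$ when $x\to\bar x$ and $f(x)\to f(\bar x)$. The three strict constants of [13] are
$$\overline{|\theta f|}(\bar x)=\liminf_{x\xrightarrow{f}\bar x,\ \rho\downarrow0}\ \sup_{u\in B_\rho(x)}\frac{f(x)-f(u)}{\rho},$$
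$$\overline{|\nabla f|}(\bar x)=\liminf_{x\xrightarrow{f}\bar x,\ \rho\downarrow0}\ \sup_{u\in B_\rho(x)\setminus\{x\}}\frac{\max(f(x)-f(u),0)}{\|u-x\|},$$
$$\widehat{|\partial f|}(\bar x)=\liminf_{x\xrightarrow{f}\bar x}\ \inf\{\|x^*\|\mid x^*\in\partial f(x)\}.$$

**Theorem 2.** *If $X$ is Asplund and $f$ is lower semicontinuous near $\bar x$, then*
$$\overline{|\theta f|}(\bar x)=\overline{|\nabla f|}(\bar x)=\widehat{|\partial f|}(\bar x).$$

*Proof.* The first constant is at most the second because $\|u-x\|\le\rho$. The second is at most the third because $f(x)-f(u)\le(\|x^*\|+o(1))\|u-x\|$ as $u\to x$ whenever $x^*\in\partial f(x)$.

Let $\alpha>\overline{|\theta f|}(\bar x)$. There are $x_0$ and $\rho>0$, with $(x_0,f(x_0),\rho)$ arbitrarily close to $(\bar x,f(\bar x),0)$, such that $f(x_0)-\inf_{B_\rho(x_0)}f<\alpha\rho$. The Ekeland principle gives a minimizer $x_1$ of $f+\alpha\|\cdot-x_1\|$ on $B_\rho(x_0)$ with
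$$\alpha\|x_1-x_0\|\le f(x_0)-f(x_1)<\alpha\rho.$$
Thus $x_1$ is interior to the ball. Apply Corollary 1.1 at $x_1$ with $g=\alpha\|\cdot-x_1\|$, $r=1$ and $\varepsilon=\rho$. It yields $x^*\in\partial f(x)$ with $\|x^*\|\le\alpha+\rho$, $\|x-x_0\|\le2\rho$ and $|f(x)-f(x_0)|\le(\alpha+1)\rho$. Hence $\widehat{|\partial f|}(\bar x)\le\alpha$. ∎

This contains [13, Theorem 2 (ix)].

## 3. MULTIFUNCTIONS

### 3.1. Constants

Let $F:X\rightrightarrows Y$ be a multifunction between normed spaces, and let $(\bar x,\bar y)\in\operatorname{gph}F$. For $(x,y)\in\operatorname{gph}F$, put
$$\theta_\rho[F](x,y)=\sup\{r\ge0\mid B_r(y)\subset F(B_\rho(x))\}.$$
With $(x,y)$ tending to $(\bar x,\bar y)$ within the graph, define
$$\hat\theta[F](\bar x,\bar y)=\liminf_{(x,y)\to(\bar x,\bar y),\ \rho\downarrow0}\frac{\theta_\rho[F](x,y)}{\rho},$$
$$\hat\eta[F](\bar x,\bar y)=\liminf_{(x,y)\to(\bar x,\bar y)}\inf\{\|x^*\|\mid(x^*,y^*)\in N((x,y)|\operatorname{gph}F),\ \|y^*\|=1\}.$$

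### 3.2. Primal and dual regularity

If the image of a ball misses a point, a normal of the required size exists in the corresponding part of the graph.

**Proposition 2.** *Let $X$ and $Y$ be Asplund, $z_0=(x_0,y_0)\in\operatorname{gph}F$, $\alpha,\rho>0$, and let*
$$S=\operatorname{gph}F\cap\big(B_\rho(x_0)\times B_{\alpha\rho}(y_0)\big)$$
*be closed. If $\theta_\rho[F](x_0,y_0)<\alpha\rho$, then there exist $(x,y)\in S$ and $(x^*,y^*)\in N((x,y)|\operatorname{gph}F)$ with $\|x^*\|<\alpha\|y^*\|$.*

*Proof.* Choose $w\notin F(B_\rho(x_0))$ and $\lambda\in(0,1)$ with $\|y_0-w\|<\lambda\alpha\rho$. Give $X\times Y$ the norm $\|(u,v)\|=\max(\alpha\|u\|,\|v\|)$, so that $S=\operatorname{gph}F\cap B_{\alpha\rho}(z_0)$. By the Ekeland principle there is $z_1=(x_1,y_1)\in S$ which minimizes on $S$ the convex Lipschitz function
$$g(u,v)=\|v-w\|+\lambda\|(u,v)-z_1\|$$
and satisfies $\lambda\|z_1-z_0\|\le\|y_0-w\|$. Thus $z_1$ is interior to $B_{\alpha\rho}(z_0)$. Also $r:=\|y_1-w\|>0$, because $w\notin F(x_1)$.

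Apply Corollary 1.1 at $z_1$ to $g$ and the indicator function of $\operatorname{gph}F$. Use this $r$, and take $\varepsilon<(1-\lambda)r$ so small that $B_\varepsilon(z_1)\subset B_{\alpha\rho}(z_0)$. We obtain a normal $(x^*,y^*)$ to the graph at a point of $S$.

If $\alpha\|u\|\le r$, then $e=(u,w-y_1)$ has norm $r$, and $g(z_1)-g(z_1+e)=(1-\lambda)r$. By (7),
$$\langle x^*,u\rangle+\langle y^*,w-y_1\rangle\ge(1-\lambda)r-\varepsilon>0.$$
Taking the infimum over $u$ gives $r\|y^*\|-r\|x^*\|/\alpha>0$. ∎

The Ekeland step is the one used in [13]. Testing (7) on the vectors $e$ replaces the rest of that argument.

**Theorem 3.** *One always has $\hat\theta[F](\bar x,\bar y)\le\hat\eta[F](\bar x,\bar y)$. Equality holds if $X$ and $Y$ are Asplund and $\operatorname{gph}F$ is locally closed near $(\bar x,\bar y)$.*

*Proof.* Let $0<\alpha<\hat\theta[F](\bar x,\bar y)$. Then $B_{\alpha\rho}(y)\subset F(B_\rho(x))$ for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all small $\rho>0$. Let $(x^*,y^*)$ be a normal to the graph at such a point, and let $v\in Y$, $\|v\|\le1$. There are $u_\rho\in X$ with $\|u_\rho\|\le1$ and $(x+\rho u_\rho,y+\alpha\rho v)\in\operatorname{gph}F$. Hence, as $\rho\downarrow0$,
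$$\alpha\langle y^*,v\rangle\le-\langle x^*,u_\rho\rangle+o(1)\le\|x^*\|+o(1).$$
So $\alpha\|y^*\|\le\|x^*\|$, and $\alpha\le\hat\eta[F](\bar x,\bar y)$.

Under the additional assumptions, let $\alpha>\hat\theta[F](\bar x,\bar y)$. Proposition 2 applies with $z_0$ arbitrarily close to $(\bar x,\bar y)$ and $\rho$ arbitrarily small. Dividing the resulting normals by $\|y^*\|>0$ gives $\hat\eta[F](\bar x,\bar y)\le\alpha$. ∎

This is [13, Theorem 6 (vi), (vii)]; see also [12, 15].

## 4. COLLECTIONS OF SETS

### 4.1. Constants

Let $\Omega_1,\dots,\Omega_n$ ($n>1$) be subsets of a normed space $X$ with a common point $\bar x$. Put
$$\theta_\rho[\Omega_1,\dots,\Omega_n](\bar x)=\sup\Big\{r\ge0\ \Big|\ \bigcap_i(\Omega_i-a_i)\cap B_\rho(\bar x)\ne\emptyset\text{ for all }a_1,\dots,a_n\in rB\Big\}.$$
With each $\omega_i$ tending to $\bar x$ within $\Omega_i$, define
$$\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)=\liminf_{\omega_i\to\bar x,\ \rho\downarrow0}\frac{\theta_\rho[\Omega_1-\omega_1,\dots,\Omega_n-\omega_n](0)}{\rho},$$
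$$\hat\eta[\Omega_1,\dots,\Omega_n](\bar x)=\liminf_{\omega_i\to\bar x}\ \inf\Big\{\Big\|\sum_ix_i^*\Big\|\ \Big|\ x_i^*\in N(\omega_i|\Omega_i),\ \sum_i\|x_i^*\|=1\Big\}.$$

We can now prove the main theorem, [13, Theorem 4 (v), (vi)].

**Theorem 4.** *One always has $\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)\le\hat\eta[\Omega_1,\dots,\Omega_n](\bar x)$. If $X$ is Asplund and the sets are locally closed near $\bar x$, then the two constants, finite or infinite, are equal.*

*Proof.* Define $F:X\rightrightarrows X^n$ by $F(x)=(\Omega_1-x)\times\dots\times(\Omega_n-x)$. The linear change of variables $(x,y)\mapsto(x,\omega)$, where $\omega_i=y_i+x$, is an isomorphism of $X^{n+1}$. It carries $\operatorname{gph}F$ onto $X\times\Omega_1\times\dots\times\Omega_n$ and $(\bar x,0)$ to $(\bar x,\dots,\bar x)$. In particular, the graph is locally closed near $(\bar x,0)$ if the sets are locally closed near $\bar x$.

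Let $(x,y)\in\operatorname{gph}F$. The inclusion $y+a\in F(x+u)$ means that $u\in\bigcap_i(\Omega_i-\omega_i-a_i)$. Therefore
$$\theta_\rho[F](x,y)=\theta_\rho[\Omega_1-\omega_1,\dots,\Omega_n-\omega_n](0).$$

In the new variables, a functional $(x^*,y^*)$ becomes $(x^*-\sum_iy_i^*,\,y^*)$. The normal cone to a product is the product of the normal cones. So $(x^*,y^*)$ is normal to the graph at $(x,y)$ exactly when
$$x^*=\sum_iy_i^*,\qquad y_i^*\in N(\omega_i|\Omega_i)\quad(i=1,\dots,n).$$
Finally, $\|y^*\|=\sum_i\|y_i^*\|$. Thus the two constants of the collection are $\hat\theta[F](\bar x,0)$ and $\hat\eta[F](\bar x,0)$. Since $X^n$ is Asplund whenever $X$ is, Theorem 3 applies. ∎

The multifunction in this proof is Ioffe's [12], and the identification of its constants appears in [13, Theorem 8].

### 4.2. Extremal principle

A collection is *locally extremal* at $\bar x$ if $\theta_\rho[\Omega_1,\dots,\Omega_n](\bar x)=0$ for some $\rho>0$. It is *approximately stationary* if $\hat\theta=0$, and it has the *separation property* if $\hat\eta=0$. The following is [13, Theorem 5]; the equivalence of (i) and (ii) is due to Mordukhovich and Shao [16].

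**Corollary 4.1.** *For a Banach space $X$, the following are equivalent, where (ii) and (iii) refer to all finite collections of sets locally closed near a common point:*

(i) *$X$ is Asplund;*

(ii) *local extremality implies the separation property;*

(iii) *approximate stationarity is equivalent to the separation property.*

*Proof.* Theorem 4 gives (i) ⇒ (iii). If $\theta_\rho$ vanishes for one $\rho$, it vanishes for all smaller $\rho$, so $\hat\theta=0$. Hence (iii) ⇒ (ii).

Suppose that $X$ is not Asplund. Condition (ii) is unaffected by isomorphisms, so we may write $X=Y\times\mathbb R$. By Subsection 2.1, $Y$ is not Asplund. By (1) and Baire's theorem, there are a continuous convex function $g$ on $Y$, a point $\bar y$ and $c>0$ such that $\Delta_tg(y)\ge c$ for all $t>0$ and all $y$ near $\bar y$.

Put $\bar x=(\bar y,g(\bar y))$, $\Omega_1=\{(y,s)\mid s\le g(y)\}$ and $\Omega_2=\{\bar x\}$. Any upward shift of $\Omega_2$ misses $\Omega_1$, so the pair is locally extremal. A normal $(y^*,s^*)$ to $\Omega_1$ at a boundary point $(y,g(y))$ near $\bar x$ satisfies $s^*\ge0$ and
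$$\langle y^*,u\rangle+s^*(g(y+u)-g(y))\le o(\|u\|).$$
Adding these inequalities for $u$ and $-u$ gives $s^*c\le0$. Hence $s^*=0$, and then $y^*=0$. Thus $\Omega_1$ has no nonzero normals near $\bar x$, so $\hat\eta[\Omega_1,\Omega_2](\bar x)=1$ and (ii) fails. ∎

The last construction adapts the one in [10], where a norm plays the role of $g$.
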